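# The Space Complexity of Unlearning When Users Leave at Random

Claude

*Autonomous unpublished manuscript*

## Abstract

An unlearning scheme for realizability testing stores a summary of a dataset. Given only this summary and the deleted points, it must decide whether the remaining data is consistent with a class $\mathcal H$. Cherapanamjeri et al. (2025) bounded the size of the summary from below by the eluder dimension, which rules out sublinear memory even for thresholds. Their argument uses carefully coordinated deletions. We ask how much memory is needed when the dataset is still adversarial but users leave independently at random.

If the departure rate is unrestricted, the answer for every class is its *star number*, up to logarithmic factors, once the dataset size $n$ is quadratic in that number. If the rate is at most $p<1$, the *hollow star number* $s$ takes over. At error $1/s$, the optimal memory for the hardest class is $2^{(\mathtt H(p)/(1-p)+o(1))s}$, where $\mathtt H$ is the binary entropy. For fixed $s$ and unrestricted rates it is $\widetilde\Theta(n^{1-1/s})$, while tickets of size $\widetilde O(s)$ suffice at constant error. Our main tool is a counting extension of Bollobás's two families theorem, proved by differentiating in a generic exterior algebra.

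## 1 Introduction

Machine unlearning asks a trained system to behave, after a deletion request, as though it had never seen the deleted data (Cao and Yang, 2015). The system does not know in advance who will leave, so it must keep more than the trained model. Ghazi et al. (2023) studied how much more. Cherapanamjeri, Garg, Rajaraman, Sekhari and Shetty (2025), henceforth CGRSS, related this cost to combinatorial dimensions for the task of realizability testing.

For central memory their conclusion is strongly negative. A class of eluder dimension $\mathfrak e$ needs $\Omega(\min\{n,\mathfrak e\})$ bits on datasets of size $n$, so thresholds on the line already need linear memory. CGRSS also show that drawing the *data* at random does not rescue halfspaces. In both results, the *request* is designed to expose one chosen record, and users who decide independently whether to leave need not produce such requests. We therefore ask:

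> *How much must a learner remember if its users leave at random, and which property of the class determines the answer?*

### 1.1 Our Contributions

Each user leaves independently with probability $p$, called the *rate*. The dataset remains worst-case. Table 1 lists our results.

| Setting | Worst-case requests | Random, every rate | Random, fixed rate $p$ |
|---|---|---|---|
| Central, star number $\mathfrak s$ | $\Omega(n)$ for thresholds | $\widetilde\Theta(\mathfrak s)$ for every class | $\widetilde O(\mathfrak s)$ |
| Central, hollow star number $s$ | $\Omega(n)$ for thresholds | $\widetilde\Theta(n^{1-1/s})$ | $2^{(\mathtt H(p)/(1-p)+o(1))s}$ |
| Central, halfspaces in $\mathbb R^d$, $d\ge2$ | $\Omega(n)$ | $n^{1-1/\Theta(d)}$ | $2^{\Theta(d)}$ |
| Ticketed, hollow star number $s$ | Open Problem 2 of CGRSS | $\widetilde\Theta(s)$ | $\widetilde O(s)$ |

*Table 1. The worst-case column is from CGRSS. Rows 2 and 4 refer to the hardest class with the given $s$. Logarithmic factors and conditions on $n$ and the error are omitted.*

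**The Star Number Replaces the Eluder Dimension.** CGRSS use the star number to bound ticket sizes and version-space compression, which handles insertions. We show that it characterizes central memory under random deletions. In particular, thresholds drop from linear to polylogarithmic memory.

**Informal Theorem 1** (Theorems 3.1 and 3.4). *For every class with star number $\mathfrak s$ and every $n\ge15\mathfrak s^2$, handling all rates takes $\widetilde\Theta(\mathfrak s)$ bits.*

**Bounded Rates.** The scheme of CGRSS for $k$ deletions uses about $s^k$ words. With random requests, a constant fraction of all users can leave, and the number of words does not depend on $n$.

**Informal Theorem 2** (Theorems 4.3 and 4.4). *With hollow star number $s$, about $\binom ms$ words give error at most $\Pr[\mathrm{Bin}(m,1-p)\le s-1]$, even if every user has a different unknown rate of at most $p$. For some class, error a constant factor below $\Pr[\mathrm{Bin}(m,1-p)=s-1]$ requires $\Omega(\binom m{s-1})$ bits.*

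**Sublinear Memory at Every Rate.** Classes such as halfspaces have infinite star number and finite hollow star number. We find the optimal growth exponent for this regime.

**Informal Theorem 3** (Theorems 5.1 and 5.2). *For fixed hollow star number $s\ge2$, central memory $\widetilde O(n^{1-1/s})$ handles all rates, and the exponent is optimal. With tickets, $\widetilde O(s)$ bits suffice.*

### 1.2 Technical Overview

**Lower Bounds.** A random request shows the unlearner a sample of the whole dataset, so it can give away a secret that was planted there. We insert a Poisson number of copies of each secret point. Whether any copy survives is then independent of how many were deleted.

**Constraints That Can Be Assumed.** Call a labeled point safe if a random subsample is likely to force its label. When the star number is small, a few safe points imply all the others, so the survivors force all of them at once. Few survivors are unsafe, and a short sketch recovers those.

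**Generic Bases.** The survivors are unrealizable exactly when they contain a small unrealizable set. Following Lovász (1977), we map these sets to wedge products of generic vectors in dimension $m$ and keep a basis. The classical guarantee is that this basis withstands any $m-s$ deletions. We bound the number of requests of *every* size that defeat it. For rates near one, we also use that a greedily chosen basis is stable, so the unlearner can compute most of it from the deleted points.

## 2 Formalization of Unlearning Under Random Requests

**Basic Notation.** Let $\mathcal X$ be finite, let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ be nonempty, and put $\mathcal Z=\mathcal X\times\{0,1\}$. A dataset is a list $D=(z_1,\dots,z_N)$ of points of $\mathcal Z$ with $N\le n$, where user $i$ holds $z_i$. Repetitions are allowed. For $I\subseteq[N]$, $D_I$ is the multiset of points held by $I$. The version space $\mathcal H(A)$ is the set of hypotheses consistent with $A$, and $A$ is *realizable* if $\mathcal H(A)\neq\emptyset$. Logarithms are binary, $n\ge2$, and $w=\log(n|\mathcal Z|)$ is the size of a word. Throughout, $q=1-p$.

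The *star number* $\mathfrak s$ is the largest size of a realizable subset of $\mathcal Z$ that stays realizable when any one label is flipped (Hanneke and Yang, 2015). The *hollow star number* $\mathfrak s_\circ$ is the largest size of a minimal unrealizable subset of $\mathcal Z$ (Bousquet et al., 2020).

**Definition 2.1** (Schemes for random requests). In a *central* scheme, $\mathsf{Learn}(D)$ stores a string $\mathsf{aux}$. When the users in $I$ leave, $\mathsf{Unlearn}(D_I,\mathsf{aux})$ must report whether $D_R$ is realizable, where $R=[N]\setminus I$ is the set of *survivors*. In a *ticketed* scheme, $\mathsf{Learn}$ also gives each user a ticket, which is returned with that user's point on departure. The space of a scheme is the maximum length of $\mathsf{aux}$ or of a ticket.

A scheme has *error $\delta$ at rate $p$* if, for every dataset of size at most $n$, it errs with probability at most $\delta$ when each user joins $I$ independently with probability $p$. The probability includes the scheme's own coins.

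This is the model of CGRSS with one change: the error probability also averages over $I$. Their parameter $\varepsilon$ plays no role, because the correct answer is deterministic.

Let $\mathsf{Mem}_p$ be the least space of a central scheme with error $\delta$ at rate $p$. Let $\mathsf{Mem}_*$ and $\mathsf{Tix}_*$ be the least space of a single central or ticketed scheme, respectively, with error $\delta$ at every rate. We do not restrict running time.

**Sketches.** Embed $\mathcal Z$ in a prime field whose size exceeds $\max\{n,|\mathcal Z|\}$ by at most a factor of two. The *$\kappa$-sketch* of a multiset consists of its power sums of degrees $0,\dots,\min\{\kappa,n\}$, and takes $O(\kappa w)$ bits. Deleted points can be subtracted from it. By Newton's identities, it determines any multiset of size at most $\min\{\kappa,n\}$.

## 3 Which Classes Can Be Unlearned at Every Rate?

### 3.1 Bounded Star Number Suffices

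**Theorem 3.1.** *For every class and every $\delta\in(0,1/2)$, a deterministic scheme achieves*
$$\mathsf{Mem}_*=O\Big((\mathfrak s+1)\log\frac{\mathfrak s+1}{\delta}\cdot w\log n\Big).$$
*Its error is at most $\delta$ even conditioned on the number of departures.*

### 3.2 Bounded Star Number Is Necessary

All our lower bounds use the following structure. Departures from a fixed part of the dataset select which secret point decides the answer.

**Definition 3.2** (Selector). A *selector* at rate $p\in(0,1)$, of size $M$ and weight $\alpha>0$, consists of:

- a base dataset $D_0$;
- distinct secret points $u_1,\dots,u_M\in\mathcal Z$;
- disjoint events $E_1,\dots,E_M$, determined by which users of $D_0$ leave, each of probability $\alpha/M$.

We require that on $E_j$, for every $Y\subseteq\{u_1,\dots,u_M\}$, the survivors of $D_0$ together with $Y$ are realizable if and only if $u_j\notin Y$.

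**Lemma 3.3.** *Suppose such a selector exists, $n\ge|D_0|+14M/q$, and $\delta\le\alpha/20$. Then $\mathsf{Mem}_p\ge M/2-1$. Moreover, a ticketed scheme with space $c$ and error $\delta$ at rate $p$ satisfies*
$$(c+1)\,(1+|D_0|+Mp/q)\ge M/2 .$$

**Theorem 3.4.** *For every class and every $\delta\le1/60$,*
$$\mathsf{Mem}_*\ge\tfrac12\min\big\{\mathfrak s,\lfloor\sqrt{n/15}\rfloor\big\}-1 .$$

The square root is optimal up to logarithmic factors. The class of all functions on $\mathcal X$ has $\mathfrak s=|\mathcal X|$ and $\mathfrak s_\circ=2$, and Theorem 5.1 handles it with $O_\delta(\sqrt n\,w)$ bits.

## 4 Unlearning at a Bounded Rate

The proof of Theorem 3.4 uses a rate close to one. We now keep the rate away from one.

### 4.1 A Counting Version of the Two Families Theorem

**Definition 4.1** ($m$-basis). Let $\mathcal F$ be a family of $s$-subsets of a finite set $\Omega$, and let $m\ge s\ge1$. Give each $i\in\Omega$ a vector $v_i=(t_{i1},\dots,t_{im})$ of independent indeterminates over $\mathbb Q$, and put $v_T=\bigwedge_{i\in T}v_i$. A subfamily $\mathcal B\subseteq\mathcal F$ is an *$m$-basis* if $(v_T)_{T\in\mathcal B}$ is a basis, over the field of rational functions, of the span of $(v_T)_{T\in\mathcal F}$. A subset of $\Omega$ is *bad* if it contains a member of $\mathcal F$ but no member of $\mathcal B$.

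An $m$-basis has at most $\binom ms$ members. Linear dependence among the $v_T$ is unaffected by permuting or enlarging $\Omega$.

**Theorem 4.2.** *Let $\mathcal B$ be any $m$-basis of $\mathcal F$.*

1. *Let $S\subseteq\Omega$ and suppose $N'=|\Omega\setminus S|\ge m$. For every $r$, the number of $r$-sets $R\subseteq\Omega\setminus S$ for which $S\cup R$ is bad is at most*
$$\sum_{i<s}\binom mi\binom{N'-m}{r-i}.$$
2. *If a random set contains the elements of $\Omega$ independently, each with probability at least $q$, then it is bad with probability at most $\Pr[\mathrm{Bin}(m,q)\le s-1]$.*

For $S=\emptyset$ and $r\ge|\Omega|-(m-s)$, the sum vanishes. That case is the theorem of Bollobás (1965) in its representative-family form. Our application needs smaller $r$.

### 4.2 The Scheme and Its Optimality

**Theorem 4.3.** *Let $m\ge s\ge\mathfrak s_\circ$. There is a deterministic central scheme with space $O\big(s\binom ms w\big)$ such that, for every $p<1$, if users leave independently with probabilities at most $p$, its error is at most $\Pr[\mathrm{Bin}(m,q)\le s-1]$.*

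The scheme does not know the individual probabilities. So the guarantee also holds if an adversary who sees $D$ and $\mathsf{aux}$ chooses which users may leave.

**Theorem 4.4.** *For all $m\ge s\ge2$ there is a class with $\mathfrak s_\circ=s$ and $|\mathcal X|=m+\binom m{s-1}$ such that, for every $p\in(0,1)$,*
$$\mathsf{Mem}_p\ge\tfrac12\tbinom m{s-1}-1$$
*whenever $\delta\le\frac1{20}\Pr[\mathrm{Bin}(m,q)=s-1]$ and $n\ge m+\frac{14}q\binom m{s-1}$.*

The two space bounds differ by a factor $O(mw)$, and together they determine the exponent.

**Corollary 4.5.** *Fix $p\in(0,1)$ and put $\gamma(p)=\mathtt H(p)/(1-p)$. Let $s\to\infty$ and $\delta=1/s$. Every class with $\mathfrak s_\circ\le s$ has $\mathsf{Mem}_p\le2^{(\gamma(p)+o(1))s}\,w$. For some such class and some $n$ with $w=O(s)$, we have $\mathsf{Mem}_p\ge2^{(\gamma(p)-o(1))s}$.*

No class avoids some dependence on its hollow star number.

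**Proposition 4.6.** *Let $\mathfrak s_\circ=s\ge2$. If $\delta\le p/60$ and $n\ge s(15+\ln s)/q$, then $\mathsf{Mem}_p\ge s/2-1$. If $\delta\le1/60$ and $n\ge29s$, then $\mathsf{Mem}_*\ge s/2-1$.*

## 5 Central and Ticketed Memory at Every Rate

**Theorem 5.1.** *Fix $s\ge2$ and $\delta\in(0,1/2)$. Every class with $\mathfrak s_\circ\le s$ has*
$$\mathsf{Mem}_*=O_{s,\delta}(n^{1-1/s}\,w).$$
*If $\delta\le s^{-s}/60$, then for all large $n$ some class with $\mathfrak s_\circ=s$ and $|\mathcal X|\le n$ has $\mathsf{Mem}_*=\Omega_s(n^{1-1/s})$.*

This yields a trichotomy. Take a class on an infinite domain, fix $\delta\le1/60$, and let $g(n)$ be the largest value of $\mathsf{Mem}_*$ over its restrictions to $n$ domain points.

- If $\mathfrak s<\infty$, then $g(n)=O(\log^2n)$.
- If $\mathfrak s=\infty$ and $\mathfrak s_\circ<\infty$, then $\Omega(\sqrt n)\le g(n)\le O(n^{1-1/\mathfrak s_\circ}\log n)$.
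- If $\mathfrak s_\circ=\infty$, then $g(n)=\Omega(n)$ for infinitely many $n$.

Tickets remove the polynomial cost in the middle case.

**Theorem 5.2.** *Every class has $\mathsf{Tix}_*=O(\mathfrak s_\circ w/\delta)$.*

Open Problem 2 of CGRSS asks whether bounded hollow star number gives polylogarithmic tickets. That problem concerns worst-case requests, and Theorem 5.2 answers only its random analogue.

## 6 Random Requests for Halfspaces

Halfspaces in $\mathbb R^d$ have $\mathfrak s_\circ\le d+2$ on every finite domain (Bousquet et al., 2020; CGRSS, Lemma 6.1). The upper bounds below hold on every finite domain. Each lower bound holds on some domain with at most $n$ points.

**Theorem 6.1.** *For halfspaces in $\mathbb R^d$:*

1. *For fixed $p\in(0,1)$, $\delta=1/d$ and $d\to\infty$, we have $\mathsf{Mem}_p\le2^{(\gamma(p)+o(1))d}w$. For some $n=2^{O(d)}$, we have $\mathsf{Mem}_p\ge2^{(\max\{q,1/2\}\gamma(p)-o(1))d}$.*
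2. *For fixed $d\ge2$ and fixed $\delta\le d^{-d}/60$,*
$$\Omega\big(n^{1-1/(\lfloor d/2\rfloor+1)}\big)\le\mathsf{Mem}_*\le O\big(n^{1-1/(d+2)}w\big).$$
3. *For $d\ge4$, $\delta\le1/100$ and $n\ge14d^2$, we have $(d-1)/12-1\le\mathsf{Tix}_*\le O(dw/\delta)$.*

Part 3 shows that the dependence on $\mathfrak s_\circ$ in Theorem 5.2 is optimal up to logarithmic factors. The exponents in parts 1 and 2 do not match.

**Open Problem 1.** For halfspaces in fixed dimension $d$, is $\mathsf{Mem}_*=\widetilde O(n^{1-1/(\lfloor d/2\rfloor+1)})$?

## Conclusion

When users leave independently, the eluder dimension is no longer an obstacle to unlearning. The star number determines the memory needed to handle every rate, and the hollow star number decides whether a fixed rate can be handled with a bounded number of words. It remains to find computationally efficient schemes with these guarantees, and to extend the bounds to empirical risk minimization.

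## Appendix A: Discussion of Related Works

**Memory for unlearning.** The closest work is CGRSS, from which we take the task and the choice of dimensions. The central and ticketed models are due to Ghazi et al. (2023). Our lower bounds adapt the secret-recovery method of CGRSS, and our halfspace instances extend their simplex construction. Radić et al. (2026) prove memorization lower bounds for unlearners that see only the model and the deleted data. These works require correctness on every admissible request.

**Models of requests.** Ginart et al. (2019) and Bourtoule et al. (2021) analyze retraining *time* under random requests. Cianfarani and Cohen (2026) study how requests should be modeled. We know of no earlier characterization of *memory* under random requests.

**Representative families.** The $m$-basis comes from Lovász's (1977) proof of Bollobás's theorem; see also Fomin et al. (2016) and Scott and Wilmer (2019). Counting sets through a generic basis of the exterior algebra is the method of algebraic shifting (Kalai, 2002). Differentiating a relation with respect to generic coordinates is a known technique for generic initial ideals (Green, 1998). To our knowledge, Theorem 4.2 itself is new.

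**DNF sparsification.** Unrealizability is a monotone DNF of width $\mathfrak s_\circ$ in the survival indicators. Improving on Gopalan et al. (2013), Lovett et al. (2020) show that a width-$s$ DNF is $\delta$-approximated under the uniform distribution by $(2+\frac1s\log\frac1\delta)^{O(s)}$ of its terms. Their theorem would already give memory $2^{O(s)}w$ at rate $1/2$ and constant error. For monotone formulas, Theorem 4.2 adds the sharp exponent and one subformula that works for all product distributions at once. It also allows any basis to be used, which Theorem 5.1 needs.

**Other tools.** The sampling step in Theorem 3.1 is standard (Gärtner and Welzl, 2001; Hanneke, 2016). So are power-sum sketches and set reconciliation (Minsky et al., 2003; Eppstein and Goodrich, 2011). Theorem 5.2 uses Rabin's (1989) information dispersal.

## Appendix B: Missing Details from Section 3

### B.1 Proof of Theorem 3.1

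Say that $A$ *implies* $z$ if every $h\in\mathcal H(A)$ is consistent with $z$. Call $A\subseteq\mathcal Z$ *irredundant* if no $z\in A$ is implied by $A\setminus\{z\}$. Every set has an irredundant subset with the same version space. If $A$ is irredundant and $z\in A$, then $A\setminus\{z\}$ is realizable and irredundant, so it stays realizable when any one label is flipped. Hence irredundant sets have size at most $\sigma=\mathfrak s+1$.

*Safe points.* Draw $a+1$ points from $D$ independently and uniformly. The draws that are not implied by the other $a$ are distinct and form an irredundant set. By symmetry, the first $a$ draws fail to imply the last with probability at most $\sigma/(a+1)$.

Call $z\in\mathcal Z$ *$a$-safe* if $a$ independent draws imply it with probability at least $1/2$. By Markov's inequality, at most a $2\sigma/a$ fraction of the users hold points that are not $a$-safe. Let $A_a$ be an irredundant set of $a$-safe points with the same version space as the set of all $a$-safe points. Let $Y_a\subseteq\mathcal Z$ be the set of points not implied by $A_a$. No point of $Y_a$ is $a$-safe.

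*The scheme.* Put $\ell=\lceil\log(2\sigma/\delta)\rceil$ and $\kappa=24\sigma\ell$. Store $N$ and the $\kappa$-sketch of $D$. For each power of two $a\le N$, also store $A_a$ and the $\kappa$-sketch of the multiset $D\cap Y_a$. This takes $O(\sigma\ell w\log n)$ bits.

The unlearner computes $r=N-|I|$. If $r<\ell$, it recovers $D_R$ and answers exactly. Otherwise it takes the power of two $a$ with $\ell a\le r<2\ell a$. It computes $Y_a$ from $A_a$, subtracts $D_I\cap Y_a$ from the sketch, and tries to recover $D_R\cap Y_a$. It then reports whether $A_a\cup(D_R\cap Y_a)$ is realizable.

*Correctness.* Condition on $r$, so that $R$ is a uniform $r$-set. Recovery fails with probability at most
$$\binom r\kappa\Big(\frac{2\sigma}a\Big)^\kappa\le\Big(\frac{4e\sigma\ell}{\kappa}\Big)^\kappa\le2^{-\kappa}\le\frac\delta2 .$$

We can generate $R$ by making $\ell$ batches of $a$ independent draws and then completing the drawn set uniformly to size $r$. Each batch implies a given point of $A_a$ with probability at least $1/2$. So $D_R$ implies every point of $A_a$, except with probability at most $\sigma2^{-\ell}\le\delta/2$. When it does,
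$$\mathcal H(D_R)=\mathcal H(A_a\cup D_R)=\mathcal H\big(A_a\cup(D_R\cap Y_a)\big),$$
and the answer is correct. ∎

### B.2 Proof of Lemma 3.3

Form a random dataset by appending to $D_0$ an independent $\mathrm{Poisson}(\ln2/q)$ number of copies of each $u_j$. Delete at rate $p$. Let $J_j$ be the number of appended copies of $u_j$ that leave, and let $b_j$ indicate that some appended copy survives.

By Poisson thinning, the number of surviving copies is $\mathrm{Poisson}(\ln2)$ and is independent of $J_j$. Hence $b=(b_j)$ is uniform on $\{0,1\}^M$ and independent of $J=(J_j)$.

By Markov's inequality, the dataset has more than $n$ points with probability at most $(\ln2)/14<1/20$. In that case, set all stored strings to be empty and count the outcome as an error. This event is independent of the departures from $D_0$.

For a central scheme, let $\Pi=\mathsf{aux}$. For a ticketed scheme, let $\Pi$ also contain the tickets of all users of $D_0$ and of the appended users who leave. The departures from $D_0$ are independent of $(\Pi,J,b)$.

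Given $(\Pi,J)$, we estimate $b_j$ as follows. Sample the departures from $D_0$ conditioned on $E_j$, combine them with $J$ into a request, and run $\mathsf{Unlearn}$. On $E_j$, the correct answer is "unrealizable" exactly when $b_j=1$. The events $E_j$ are disjoint and each has probability $\alpha/M$. So the error of this estimate, averaged over $j$, is at most $1/20+\delta/\alpha\le1/10$.

Fano's inequality and concavity give $\mathtt H(b\mid\Pi,J)\le M\,\mathtt H(1/10)\le M/2$. Since $\mathtt H(b\mid J)=M$, we obtain $\mathtt H(\Pi\mid J)\ge M/2$.

A string of length at most $c$ has entropy at most $c+1$, which proves the central bound. In the ticketed case, given $J$, the tuple $\Pi$ consists of $1+|D_0|+\sum_jJ_j$ such strings. Finally, $\mathbb E\sum_jJ_j\le Mp/q$. ∎

### B.3 Proof of Theorem 3.4

Let $M=\min\{\mathfrak s,\lfloor\sqrt{n/15}\rfloor\}$. We may assume $M\ge2$. Take a realizable set $u_1,\dots,u_M$ that stays realizable under each single label flip, and let $\bar u_j$ be $u_j$ with its label flipped.

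Put $D_0=(\bar u_1,\dots,\bar u_M)$ and $q=1/M$. Let $E_j$ be the event that $\bar u_j$ is the only survivor of $D_0$. The point $\bar u_j$ contradicts $u_j$, and it is realizable together with all the other $u_i$. So this is a selector, of weight $(1-1/M)^{M-1}\ge1/e$. Since $M+14M^2\le n$ and $1/60\le1/(20e)$, Lemma 3.3 applies. ∎

## Appendix C: Missing Details from Section 4

### C.1 Proof of Theorem 4.2

*Setup.* For part 1, write $\Omega=[N]$, so $N\ge m$. Let $K=\mathbb Q(t_{ia}:i,a\in[N])$, and let $V=K^N$ have standard basis $e_1,\dots,e_N$. Define a second basis $f_1,\dots,f_N$ by
$$e_i=\sum_{a=1}^Nt_{ia}f_a.\tag{1}$$
Let $L=\mathrm{span}(f_b:b>m)$. Then $V/L\cong K^m$, and the image of $e_i$ is $v_i$. Write $e_R$ and $f_A$ for wedge products taken in increasing order. Define
$$\mathcal J=\mathrm{span}\{e_R:R\text{ contains a member of }\mathcal B\},$$
$$W_{r,j}=\mathrm{span}\{f_A:|A|=r,\ |A\setminus[m]|\ge j\}.$$
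The space $\mathcal J$ is a graded ideal of $\bigwedge V$, and $L\wedge W_{r,j}\subseteq W_{r+1,j+1}$.

**Claim C.1.** *If an $r$-set $R$ contains a member of $\mathcal F$, then $e_R\in\mathcal J+W_{r,\,r-s+1}$.*

*Proof.* We use induction on $r$. The kernel of $\bigwedge^sV\to\bigwedge^s(V/L)$ is $W_{s,1}$, so the case $r=s$ follows from the definition of an $m$-basis.

For the inductive step, put $j=r-s+1\ge1$ and suppose
$$e_R=\eta+\omega,\qquad\eta\in\mathcal J,\qquad\omega=\sum_Ac_Af_A\in W_{r,j}.$$
We will show that
$$f_a\wedge\omega\in\mathcal J+W_{r+1,j+1}\quad\text{for every }a\in[N].\tag{2}$$
By linearity, (2) gives $e_i\wedge e_R\in\mathcal J+W_{r+1,j+1}$ for every $i$. This completes the induction, since every $(r+1)$-set containing a member of $\mathcal F$ has the form $R\cup\{i\}$ for such an $R$.

For $a>m$, (2) is immediate. Fix $a\le m$. For $b>m$, consider the derivation
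$$\partial=-\sum_it_{ib}\frac{\partial}{\partial t_{ia}}$$
of $K$. Extend it to $\bigwedge V$ by applying it to the coefficients in the basis $(e_Q)_{Q\subseteq[N]}$. The extension satisfies the product rule, kills every $e_Q$, and maps $\mathcal J$ into itself.

Applying $\partial$ to (1) gives $\sum_ct_{ic}\,\partial f_c=t_{ib}f_a$ for all $i$. The matrix $(t_{ic})$ is invertible, so $\partial f_b=f_a$, and $\partial f_c=0$ for $c\ne b$. Thus $\partial f_A=f_a\wedge\iota_bf_A$, where $\iota_b$ is contraction with the dual basis vector $f_b^*$.

Now apply $\partial$ to $e_R=\eta+\omega$:
$$0=\partial\eta+\sum_A(\partial c_A)f_A+f_a\wedge\iota_b\omega .$$
It follows that $f_a\wedge\iota_b\omega\in\mathcal J+W_{r,j}$. Wedging with $f_b$ and summing over $b>m$, we get
$$f_a\wedge\sum_{b>m}f_b\wedge\iota_b\omega\ \in\ \mathcal J+W_{r+1,j+1}.$$
Since $\sum_{b>m}f_b\wedge\iota_bf_A=|A\setminus[m]|\,f_A$, the left side equals $j\,f_a\wedge\omega$ modulo $W_{r+1,j+1}$. The field has characteristic zero, so we may divide by $j$. This proves (2). ∎

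*Proof of part 1.* Let $W=\sum_{i<s}\bigwedge^iV\wedge\bigwedge L$. This graded space contains every $W_{r,r-s+1}$. It is closed under contraction with any linear functional, because contracting a product gives a combination of products with one factor removed.

Let $V'=\mathrm{span}(e_i:i\notin S)$. Let $\mathcal J'$ be the span of those $e_R$, $R\subseteq\Omega\setminus S$, for which $S\cup R$ contains a member of $\mathcal B$. Contract successively with $e_i^*$ for all $i\in S$. This sends $e_{S\cup R}$ to $\pm e_R$, sends $\mathcal J$ into $\mathcal J'$, and sends $W$ into $W\cap\bigwedge V'$.

By Claim C.1, whenever $S\cup R$ is bad and $|R|=r$, we therefore have
$$e_R\in\mathcal J'+\Big(W\cap{\bigwedge}^rV'\Big).$$
These vectors $e_R$ are linearly independent modulo $\mathcal J'$. So their number is at most $\dim(W\cap\bigwedge^rV')$.

To compute this dimension, choose an $m$-set $C\subseteq\Omega\setminus S$. The vectors $v_c$, $c\in C$, form a basis of $V/L$. So for each $i\notin C$ there is $l_i\in L$ with $e_i-l_i\in\mathrm{span}(e_c:c\in C)$. The vectors $e_c$ and $l_i$ together form a basis of $V$. The $l_i$ span $L$, and the basis vectors with index outside $S$ span $V'$.

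In this basis, $W$ is spanned by the monomials with fewer than $s$ indices in $C$, and $\bigwedge V'$ by the monomials with no index in $S$. In degree $r$, the number of monomials of both kinds is $\sum_{i<s}\binom mi\binom{N'-m}{r-i}$.

*Proof of part 2.* The case $q=1$ is trivial, so let $q<1$. Add $m$ new elements to $\Omega$, each included with probability $q$. They do not affect badness.

Let $q_i\ge q$ be the inclusion probability of $i$. Generate the random set in two stages. First put each $i$ into $S$ with probability $(q_i-q)/(1-q)$. Then include each remaining element with probability $q$. The new elements never enter $S$, so part 1 applies for every outcome of $S$. Multiplying its bound by $q^r(1-q)^{N'-r}$ and summing over $r$ gives $\Pr[\mathrm{Bin}(m,q)\le s-1]$. ∎

### C.2 Proof of Theorem 4.3

Let $\Omega$ consist of the users and $s$ dummies, who hold no data and never leave. Let $\mathcal F$ be the family of $s$-subsets of $\Omega$ whose data is unrealizable. Since $s\ge\mathfrak s_\circ$, the remaining data is unrealizable exactly when the survivors contain a member of $\mathcal F$.

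Choose an $m$-basis $\mathcal B$. Store each point held by a user in $\bigcup\mathcal B$, together with its multiplicity in $D$. There are at most $s\binom ms$ such points. The unlearner subtracts the deleted copies and reports whether the stored points that still have a copy are realizable.

The answer "unrealizable" is always correct. The answer "realizable" is wrong only if the set of survivors is bad. Theorem 4.2(2) bounds the probability of that event. ∎

### C.3 Proof of Theorem 4.4 and Corollary 4.5

Let $\mathcal X$ consist of $[m]$ and a point $x_T$ for each $(s-1)$-set $T\subseteq[m]$. Let $\mathcal H$ contain every function that is not identically $1$ on any set $T\cup\{x_T\}$. The minimal unrealizable sets are the contradictory pairs $\{(x,0),(x,1)\}$ and the sets $T\cup\{x_T\}$ labeled $1$. Hence $\mathfrak s_\circ=s$.

Take $D_0=((i,1))_{i\in[m]}$ and secret points $(x_T,1)$. Let $E_T$ be the event that exactly $T$ survives from $D_0$. This is a selector of size $\binom m{s-1}$ and weight $\Pr[\mathrm{Bin}(m,q)=s-1]$. Lemma 3.3 gives the theorem.

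For the upper bound of the corollary, apply Theorem 4.3 with $m=\lceil(s+s^{2/3})/q\rceil$. By Hoeffding's inequality, the error is $e^{-\Omega(s^{1/3})}\le1/s$ for large $s$. For the lower bound, apply Theorem 4.4 with $m=\lceil(s-1)/q\rceil$. Then $\Pr[\mathrm{Bin}(m,q)=s-1]=\Theta(s^{-1/2})\ge20/s$ for large $s$, and $n$ and $|\mathcal X|$ can be taken to be $2^{O(s)}$. In both cases the binomial coefficient is $2^{(\mathtt H(q)/q+o(1))s}$, and $\mathtt H(q)=\mathtt H(p)$. ∎

### C.4 Proof of Proposition 4.6

Let the secret points $u_1,\dots,u_s$ form a minimal unrealizable set. Let $k$ be the least integer with $p^k\le1/s$. Then $p^k>p/s$ and $k\le1+(\ln s)/q$.

Let $D_0$ contain $k$ copies of each $u_j$. Let $E_j$ be the event that $u_j$ is the only point that loses all its copies in $D_0$. This is a selector of weight $sp^k(1-p^k)^{s-1}\ge p/e$, and Lemma 3.3 gives the first statement.

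For the second, take $p=1/s$. Then $k=1$, $q\ge1/2$, and the weight is at least $1/e$. ∎

## Appendix D: Missing Details from Section 5

### D.1 Proof of Theorem 5.1

*Lower bound.* Put $t=s-1$, $m=\lfloor(n/15)^{1/(t+1)}\rfloor$ and $q=1/m$. For large $n$,
$$\Pr[\mathrm{Bin}(m,q)=t]\ge t^{-t}/e,\qquad m+\tfrac{14}q\tbinom mt\le n,\qquad\tbinom mt=\Omega_t\big(n^{1-1/(t+1)}\big).\tag{3}$$
Now apply Theorem 4.4.

*Greedy bases.* For the upper bound, let $\Omega=\mathcal Z\times[n]$. Represent a multiset $A$ by the set $\bar A$ of pairs $(z,j)$ in which $j$ is at most the multiplicity of $z$ in $A$. Let $\mathcal F(A)$ be the family of $s$-subsets of $\bar A$ whose points are unrealizable.

For now, let the two algorithms share a uniformly random ordering of the $s$-subsets of $\Omega$. Let $\mathcal B_m(A)$ be the $m$-basis of $\mathcal F(A)$ chosen greedily in this order. Put $Q=\bar D\setminus\overline{D_I}$. The points of $Q$ form the multiset $D_R$.

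**Claim D.1.** *For each $m\ge s$, the set $Q$ is bad for $\mathcal B_m(D)$ with probability at most $\Pr[\mathrm{Bin}(m,q)<s]$. Moreover, $\mathbb E\,|\mathcal B_m(D)\,\triangle\,\mathcal B_m(D_I)|\le2sq\,m^s$.*

*Proof.* Identify the users with the elements of $\bar D$. Given $R$, some permutation of the copies of each point within $\bar D$ carries $R$ to $Q$. This permutation preserves $\mathcal F(D)$, linear dependence, and the law of the ordering. So we may replace $Q$ by $R$ when computing the probability of being bad, or the expected number of members of $\mathcal B_m(D)$ that are met. The first statement now follows from Theorem 4.2(2). Also, $Q$ meets at most $sq\binom ms$ members of $\mathcal B_m(D)$ in expectation.

A member of $\mathcal B_m(D)$ that misses $Q$ belongs to $\mathcal F(D_I)$. It is not spanned by its predecessors in $\mathcal F(D)$, and hence not by its predecessors in the subfamily $\mathcal F(D_I)$. So it belongs to $\mathcal B_m(D_I)$. Since $|\mathcal B_m(D_I)|\le|\mathcal B_m(D)|$, the symmetric difference has size at most twice the number of members of $\mathcal B_m(D)$ that meet $Q$. ∎

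*The scheme.* Let $C\ge4s$ be a constant to be chosen. Store $N$ and the $\lceil Cn^{1-1/s}\rceil$-sketch of $D$. For each power of two $m\in[C,2n^{1/s}]$, store the syndrome of the indicator vector of $\mathcal B_m(D)$ under a binary BCH code that corrects $C^2m^{s-1}$ errors.

The indicator vector has length at most $|\Omega|^s$, so this syndrome takes $O(C^2m^{s-1}sw)$ bits. The sum over $m$ is geometric, and the total space is $O_{s,C}(n^{1-1/s}w)$.

The unlearner computes $r=|R|$. If $r\le Cn^{1-1/s}$, it recovers $D_R$ and answers exactly. Otherwise it takes the least power of two $m\ge CN/r$, which lies in the stored range. It computes $\mathcal B_m(D_I)$ from the request and corrects it to $\mathcal B_m(D)$ using the syndrome. It answers "unrealizable" exactly when some member of $\mathcal B_m(D)$ is disjoint from $\overline{D_I}$, that is, contained in $Q$.

*Correctness.* In the second case $r>s$, so $D_R$ is unrealizable exactly when $Q$ contains a member of $\mathcal F(D)$. The answer is therefore correct unless decoding fails or $Q$ is bad.

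By Chebyshev's inequality, applied separately for $qN\ge C/2$ and $qN<C/2$, the probability that $r>C$ and $r\notin[qN/2,2qN]$ is at most $8/C$. Outside this event, the chosen $m$ is one of at most four powers of two in $[C/(2q),4C/q]$. For each of these values:

- Claim D.1 bounds the expected size of the symmetric difference by $8sCm^{s-1}$. By Markov's inequality, decoding fails with probability at most $8s/C$.
- We have $mq\ge C/2\ge2s$. By Claim D.1 and Chebyshev's inequality, $Q$ is bad with probability at most $8/C$.

The total error is $O(s/C)$ at every rate. Choose $C=O(s/\delta)$ so that it is at most $\delta/2$.

*Removing the shared ordering.* We use Newman's (1991) argument. There are at most $(2|\mathcal Z|+1)^n$ pairs $(D,I)$. By Hoeffding's inequality and a union bound, some fixed list of $O(n\log|\mathcal Z|/\delta^2)$ orderings approximates the error probability of every pair to within $\delta/2$. The learner draws an ordering from this list and stores its index, using $O(w+\log(1/\delta))$ further bits. ∎

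### D.2 Proof of Theorem 5.2

Assume $N\ge1$ and let $k=\lceil\delta N/\mathfrak s_\circ\rceil$. View $D$ as $N$ elements of the prime field from Section 2. Use them as the coefficients of $\lceil N/k\rceil\le\mathfrak s_\circ/\delta+1$ polynomials of degree less than $k$. The ticket of user $i$ holds $i$ and the values of these polynomials at $i$. The central memory holds $N$ and whether $D$ is realizable.

If $|I|\ge k$, the unlearner interpolates, recovers $D$, and answers exactly. Otherwise it repeats the stored answer. This is correct if $D$ is realizable. If $D$ is not, fix a set of at most $\mathfrak s_\circ$ users whose data is unrealizable. The answer can be wrong only if one of them leaves. Conditioned on $|I|$, this has probability at most $\mathfrak s_\circ|I|/N<\delta$. ∎

## Appendix E: Missing Details from Section 6

### E.1 Proof of Theorem 6.1

The upper bounds follow from Corollary 4.5, Theorem 5.1 and Theorem 5.2 with $s=d+2$.

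For the lower bounds, call $x_1,\dots,x_m\in\mathbb R^d$ *$t$-neighborly* if, for each $t$-set $T\subseteq[m]$, some affine function $g_T$ vanishes at $x_i$ for $i\in T$ and is positive at the other $x_i$. We use two standard examples.

- The unit vectors, with $m=d$ and any $1\le t\le d$. Take $g_T$ to be the sum of the coordinates outside $T$.
- The moment curve $x_i=(i,i^2,\dots,i^d)$, with any $m\ge t$ and $1\le t\le d/2$. Take $g_T$ with $g_T(x_i)=\prod_{j\in T}(i-j)^2$.

Let $D_0$ consist of the $x_i$ labeled $1$. Let $u_T$ be the centroid of $\{x_i:i\in T\}$ labeled $0$, and let $E_T$ be the event that exactly $T$ survives from $D_0$.

No halfspace contains the points indexed by $T$ and excludes their centroid. On the other hand, $g_T$ is positive at every other centroid. So for small $\eta>0$, the halfspace $\{g_T\le\eta\}$ contains those points and excludes all other centroids. We therefore have a selector of size $\binom mt$ and weight $\Pr[\mathrm{Bin}(m,q)=t]$, to which we apply Lemma 3.3.

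*Part 1.* Use the unit vectors with $t=\lfloor qd\rfloor$, or the moment curve with $t=\lfloor d/2\rfloor$ and $m=\lceil t/q\rceil$. Both selectors have weight $\Theta(d^{-1/2})\ge20/d$ for large $d$. Their sizes are $2^{(q\gamma(p)-o(1))d}$ and $2^{(\gamma(p)/2-o(1))d}$, respectively.

*Part 2.* Use the moment curve with $t=\lfloor d/2\rfloor$, and choose $m$ and $q$ as in (3).

*Part 3.* Use the unit vectors with $t=d-2$ and $p=2/d$. The size is $M=\binom d2$, and the weight is
$$2(1-1/d)(1-2/d)^{d-2}\ge\tfrac32e^{-2}\ge\tfrac15 .$$
We have $d+14M/q\le14d^2$ and $1+d+Mp/q\le3d$. The ticketed bound of Lemma 3.3 gives $c+1\ge(d-1)/12$. ∎
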